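# MODEL VALIDATION AND THE TIMING OF ESCAPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how strict a specification test must be before an agent who revises his model only upon rejection can be treated as a constant-gain learner. Cho and Kasa showed that the $H$-functionals of the two processes agree at a self-confirming equilibrium when first the gain $a$, and then the test threshold $\rho$, go to zero. We compare expected escape times themselves, and let $a$ and $\rho$ vanish at arbitrary relative rates.

We assume that the data are bounded and are drawn from a smooth positive density determined by the current model, and that the test is locally quadratic in the gap between model and estimate. The estimate escapes from a regular region inside the basin of a stable equilibrium, on which shocks can move it in every direction. The log ratio of the two expected escape times is then $O(\sqrt\rho/a)$. If the dominant escape path is unique and moves the tested coefficients, the log ratio equals $\lambda(K(\lambda)+o(1))$, where $\lambda=\sqrt{2\rho}/a$ and $K$ is an explicit continuous function. In particular, the expected escape times are asymptotically equal when $\rho=o(a^2)$. An example shows that this condition cannot be weakened.

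JEL Classification Numbers: C12, C62, D83

## 1. Introduction

Constant-gain learning has become a standard account of recurrent policy reversals. In Sargent [13], and in Cho, Williams, and Sargent [6], beliefs spend long stretches near a self-confirming equilibrium and occasionally run away from it. Williams [16] characterizes the frequency and direction of these escapes by a deterministic control problem.

The agents in this literature change their models every period. Cho and Kasa [4] proposed instead that a model be kept until a relative entropy statistic exceeds a threshold $\rho$. Their main result, Theorem 4.2, says that at a self-confirming equilibrium the $H$-functional of these *validation dynamics* converges to that of recursive learning as $\rho\to0$. They pass from $H$-functionals to escapes by appealing to Kushner [12]. The published version of their paper [5] turns to the selection of a dominant model among several candidates.

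How good is the approximation? Large deviation results, including recent ones for stochastic approximation with Markov noise [11], determine probabilities only up to a factor $e^{o(1/a)}$, where $a$ is the gain. Two processes can therefore share a rate function while one escapes incomparably more often than the other. As we shall see, the whole effect of a vanishing threshold lies in this factor.

We compute that effect. Our data are bounded and conditionally independent, with a smooth positive density, and our test statistic is locally quadratic. Let $\tau$ be the time at which the estimate leaves a regular region inside the basin of a stable equilibrium, and suppose that on this region shocks can move the estimate in every direction. If the dominant escape path is unique and moves the tested coefficients, Theorem 4.5 gives

$$\log\frac{\mathsf E^{\rho}\tau}{\mathsf E^{0}\tau}=\lambda\big(K(\lambda)+o(1)\big),\qquad \lambda=\frac{\sqrt{2\rho}}{a},$$

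however $a$ and $\rho$ approach zero. Here $\mathsf E^\rho$ refers to validation and $\mathsf E^0$ to learning. The function $K$ integrates, along the escape path, the average lag of the model behind the estimate against the effect of that lag on the likelihood of the data. The critical scale is thus $\rho\asymp a^2$. This is far below the scale $\rho\asymp a$ of a test with a conventional significance level.

Several of our ideas come from elsewhere. Evaluating a perturbation along the unperturbed escape path is the logarithmic susceptibility method of Smelyanskiy, Dykman, Rabitz, and Vugmeister [15]. Schwartz, Billings, Carr, and Dykman [14] make such a calculation for exogenous delays. These are variational calculations of an exponent. Here the delay is generated by the test, and the correction may be of order one or smaller, so a probabilistic argument is needed. We identify the law of the data during an escape by an entropy argument in the style of Csiszár [7]. We use Hölder bounds for rare events of the kind developed in [2, 9], coupling by change of measure as in Arnaudon, Thalmaier, and Wang [1], and the restart device behind the Hill relation [3]. The main work is to show that the test matters only shortly before the escape, although it operates throughout an exponentially long wait.

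Section 2 presents an example, and Section 3 sets out the framework. Section 4 proves the results, first for finite horizons and then for escape times. Section 5 discusses the size and sign of the correction and completes the example. Section 6 concludes.

## 2. An Example

2.1. **Recursive learning.** An agent acts on a forecast $\gamma_t$. His forecast error $X_{t+1}\in[-1,1]$ has density

$$p_{\gamma_t}(x)=\tfrac12e^{-\gamma_tx-\Lambda(\gamma_t)},\qquad \Lambda(y)=\log\frac{\sinh y}{y},$$

so high forecasts tend to be disappointed. He maintains an estimate $\beta_{t+1}=\beta_t+aX_{t+1}$, starting from $\beta_0=\gamma_0=0$. Under recursive learning $\gamma_t=\beta_t$, and $0$ is a stable self-confirming equilibrium. Let $\tau$ be the first date at which $\beta_t\notin(-b',b)$, where $0<b<b'$. Then $a\log\mathsf E^0\tau\to b^2$.

2.2. **Model validation.** Now suppose the agent keeps his forecast as long as $\frac12(\beta_{t+1}-\gamma_t)^2\le\rho$, and otherwise replaces it by $\beta_{t+1}$. During an escape the gap $\beta_t-\gamma_t$ traces out a sawtooth of height $\sqrt{2\rho}$. The forecast trails the estimate, and this weakens the force pulling the estimate back.

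2.3. **Observations.** We verify in Section 5.3 that, as $a,\rho\to0$,

$$\frac{\mathsf E^\rho\tau}{\mathsf E^0\tau}\to1\quad\text{if and only if}\quad\frac{\rho}{a^2}\to0, \tag{2.1}$$

and that

$$\log\frac{\mathsf E^\rho\tau}{\mathsf E^0\tau}\sim-\frac{b\sqrt{2\rho}}{a}\quad\text{if}\quad\frac\rho{a^2}\to\infty. \tag{2.2}$$

Ordinary fluctuations of the estimate are of order $\sqrt a$, so a conventional critical value is proportional to $a$. With such a test the two processes have the same escape exponent. Yet the learning model overstates the expected time to escape by a factor that is exponential in $1/\sqrt a$.

## 3. A General Framework

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $a$, $\rho$, or the horizon.

3.1. **Recursive learning.** Observations lie in a compact convex set $\mathbf X$ with nonempty interior in a Euclidean space. The agent's estimate $\beta_t\in\mathbb R^d$ follows

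$$\beta_{t+1}=\beta_t+a\Psi(\beta_t,X_{t+1}). \tag{3.1}$$

Its first $m\le d$ coordinates, written $\Pi\beta_t$, are the model's coefficients. Any others are auxiliary statistics, such as second moments of regressors. If the agent acts on the model $\gamma\in\mathbb R^m$, then, given the past, the next observation has Lebesgue density $p_\gamma$. The agent need not know this density, and his model may be misspecified. Under recursive learning he acts on $\Pi\beta_t$. We denote the resulting law by $\mathsf P^0$.

**Assumption 3.1.**

1. *The function $\log p_\gamma(x)$ and its first two derivatives in $\gamma$ are bounded and continuous.*
2. *$\Psi$ is bounded and has bounded continuous first derivatives. For each $\beta$, the set $\Psi(\beta,\mathbf X)$ lies in no affine hyperplane.*

Boundedness of $\Psi$ is also implied by condition (3.11) of [4]. For escapes from a bounded region, the primitives matter only near that region and may be modified elsewhere.

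Define the mean dynamics, the $H$-functional, and its Legendre transform by

$$\overline\Psi(\beta)=\int\Psi(\beta,x)p_{\Pi\beta}(x)\,dx,\qquad H(\alpha,\beta)=\log\int e^{\langle\alpha,\Psi(\beta,x)\rangle}p_{\Pi\beta}(x)\,dx,$$

$$L(\beta,v)=\sup_\alpha\,[\langle\alpha,v\rangle-H(\alpha,\beta)].$$

The action of a path is $S(\phi)=\int L(\phi,\dot\phi)\,ds$, with $S(\phi)=\infty$ if $\phi$ is not absolutely continuous. Paths of finite action have a common Lipschitz constant. We use the following result of Dupuis and Ellis [8, Theorem 6.3.3].

**Large deviation principle (LDP).** *Suppose $a\to0$ and $\beta_0\to y$. Under $\mathsf P^0$, the linear interpolation of the points $(at,\beta_t)$ satisfies the large deviation principle in $C([0,T],\mathbb R^d)$ with speed $1/a$. The rate function is $S$ on paths starting at $y$, and is infinite otherwise. The paths with action at most a given constant and initial point in a given compact set form a compact set.*

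The hypotheses of that theorem hold here. The increments are bounded, and their law is continuous in $\beta$. Its Lipschitz condition on $L$ follows because $L(\beta,v)$ is the least relative entropy $R(q\|p_{\Pi\beta})$ among densities $q$ giving $\Psi(\beta,\cdot)$ mean $v$. Using the same $q$ at $\beta'$ changes both mean and entropy by $O(|\beta-\beta'|)$. The theorem is stated for integer $1/a$. Rounding $1/a$ changes the path generated by given data by $O(a)$ and the log likelihood by $O(1)$, so this restriction is immaterial.

3.2. **Validation dynamics.** The agent now holds a reference model $\gamma_t$ and tests it with a measurable statistic $I\ge0$:

$$\gamma_{t+1}=\begin{cases}\gamma_t&\text{if }I(\beta_{t+1},\gamma_t)\le\rho,\\ \Pi\beta_{t+1}&\text{otherwise.}\end{cases} \tag{3.2}$$

The initial state satisfies $I(\beta_0,\gamma_0)\le\rho$, and $X_{t+1}$ has conditional density $p_{\gamma_t}$. We denote this law by $\mathsf P^\rho$. Write $|y|_G^2=y'Gy$.

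**Assumption 3.2.**

1. *For each $r>0$, $I$ is bounded away from zero on $\{|\Pi\beta-\gamma|\ge r\}$. Uniformly as $\Pi\beta-\gamma\to0$,*
$$I(\beta,\gamma)=\tfrac12|\Pi\beta-\gamma|^2_{G(\beta)}(1+o(1)),$$
*where $G$ is continuous and symmetric, with eigenvalues in a compact subset of $(0,\infty)$.*
2. *For all $\beta$, $y$, and $r\ge0$, the set $\{x:|\Pi\Psi(\beta,x)-y|_{G(\beta)}=r\}$ is Lebesgue null.*

Part (1) is the usual local form of relative entropy in a regular parametric family, with $G$ the Fisher information. It also covers Wald statistics. Part (2) rules out ties. Under Assumption 3.1 it holds whenever $\Psi$ is polynomial in $x$, as it is for least squares.

In the notation of [4], rule (3.2) corresponds to the case in which the benchmark $\rho_k$ is zero and old data are retained after a rejection. Our smoothness conditions are additional to those stated there.

Put

$$\varepsilon=\sqrt{2\rho},\qquad\lambda=\varepsilon/a,\qquad Z_t=(\Pi\beta_t-\gamma_t)/\varepsilon.$$

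We always take $\rho>0$ small enough that Assumption 3.2(1) gives $|Z_t|\le C$. We also compute $\gamma_t$ from (3.2) under $\mathsf P^0$, where it has no effect on the data. Thus $(\beta_t,\gamma_t)$ is the same function of the data under both laws.

During a rare event the data behave as if drawn from a tilted density. Define this density, and the mean score under it, by

$$p^{\alpha,\beta}(x)=e^{\langle\alpha,\Psi(\beta,x)\rangle-H(\alpha,\beta)}p_{\Pi\beta}(x),\qquad u(\alpha,\beta)=\int\nabla_\gamma\log p_\gamma(x)\big|_{\gamma=\Pi\beta}\;p^{\alpha,\beta}(x)\,dx.$$

Since $u(0,\beta)=0$ and $\partial_\alpha u$ is a covariance of bounded variables, $|u|\le C|\alpha|$.

Next we define the mean lag. Let $Y_n=\sum_{j=1}^n\Pi\Psi(\beta,X_j)$, where the $X_j$ are independent with density $p^{\alpha,\beta}$, and let $\sigma=\min\{n:|Y_n|_{G(\beta)}>\lambda\}$. The steps are nondegenerate, so $\sigma$ has a geometrically bounded tail. For $0<\lambda<\infty$, set

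$$z_\lambda(\alpha,\beta)=\frac{\mathsf E\sum_{n<\sigma}Y_n}{\lambda\,\mathsf E\sigma}.$$

At the endpoints set $z_0=0$ and $z_\infty=w/(2|w|_{G(\beta)})$, where $w=\Pi\nabla_\alpha H(\alpha,\beta)$. If $w=0$, set $z_\infty=0$.

Call $\phi$ a *tilted path* if it is absolutely continuous and $\dot\phi=\nabla_\alpha H(\alpha,\phi)$ a.e. for an integrable function $\alpha(\cdot)$. Then $L(\phi,\dot\phi)=\langle\alpha,\dot\phi\rangle-H(\alpha,\phi)$. Call the path *visible* if $\Pi\dot\phi\ne0$ a.e. on $\{\alpha\neq0\}$. For a tilted path, define

$$K_\phi(\lambda)=\int\big\langle u(\alpha(s),\phi(s)),\,z_\lambda(\alpha(s),\phi(s))\big\rangle\,ds,\qquad0\le\lambda\le\infty. \tag{3.3}$$

3.3. **Escapes.** Let $D$ be a bounded open set containing a self-confirming equilibrium $\beta^e$, so that $\overline\Psi(\beta^e)=0$. Start from $(\beta^e,\Pi\beta^e)$, and let $\tau=\min\{t:\beta_t\notin D\}$.

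**Assumption 3.3.**

1. *The eigenvalues of the Jacobian of $\overline\Psi$ at $\beta^e$ have negative real parts, and every solution of $\dot\beta=\overline\Psi(\beta)$ starting in $\overline D$ converges to $\beta^e$.*
2. *$\partial D=\partial\overline D$, and for each $\beta\in\overline D$ the origin is interior to the convex hull of $\Psi(\beta,\mathbf X)$.*

Given the eigenvalue condition, all sufficiently small balls about $\beta^e$ qualify. Let $S^*$ be the infimum of $S(\phi)$ over paths $\phi:(-\infty,0]\to\overline D$ with $\phi(-\infty)=\beta^e$ and $\phi(0)\in\partial D$. A minimizer is a *dominant escape path*.

## 4. Results

Assumptions 3.1 and 3.2 are in force from now on.

4.1. **Finite horizons.** We begin with a simple bound, which already gives the convergence of $H$-functionals.

**Proposition 4.1.** *For every nonnegative function $F$ of the first $n$ observations,*

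$$e^{-Cn\varepsilon}\,\mathsf E^0F\le\mathsf E^\rho F\le e^{Cn\varepsilon}\,\mathsf E^0F.$$

*Proof.* The log likelihood ratio of $\mathsf P^\rho$ to $\mathsf P^0$ is

$$\ell=\sum_t\big[\log p_{\gamma_t}(X_{t+1})-\log p_{\Pi\beta_t}(X_{t+1})\big], \tag{4.1}$$

and each term is at most $C\varepsilon$ in absolute value. *Q.E.D.*

Take $F=\exp\langle\alpha,\sum_t\Psi\rangle$, take logarithms, and divide by $n$. The two $H$-functionals then differ by $O(\sqrt\rho)$ at every $\beta$. To find the leading term of the difference between the processes, we must evaluate $\ell$ conditionally on a rare event. The next two lemmas do this.

Let $\phi$ be a tilted path on a bounded interval $[s_0,s_1)$, and write $p^s=p^{\alpha(s),\phi(s)}$. The *window* consists of the dates $t(s)=\lfloor s/a\rfloor$ for $s\in[s_0,s_1)$. Consider a sequence $(a,\rho)\to0$ and laws $\mathsf Q=\mathsf Q_a$ under which $I(\beta_t,\gamma_t)\le\rho$ at all dates. We say that these laws *track* $\phi$ if

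- $\sup_s|\beta_{t(s)}-\phi(s)|\to0$ in probability, and
- with probability tending to one, (3.1) and (3.2) hold between consecutive dates of the window.

The second condition leaves room for the restarts introduced later. Let $q_t$ be the conditional density of $X_{t+1}$ under $\mathsf Q$, given the entire past. Summing over the window, put

$$\mathcal R_a=\sum_t\mathsf E_{\mathsf Q}R(q_t\|p_{\Pi\beta_t}),\qquad\Delta_a(s)=\mathsf E_{\mathsf Q}\|q_{t(s)}-p^s\|_1.$$

**Lemma 4.2.** *If the laws $\mathsf Q$ track $\phi$, then*

$$\limsup\int\Delta_a^2\,ds\le2\big(\limsup a\mathcal R_a-S(\phi)\big).$$

*Proof.* For any density $q$,

$$R(q\|p^s)=R(q\|p_{\Pi\phi(s)})-\Big\langle\alpha(s),\int\Psi(\phi(s),x)q(x)\,dx\Big\rangle+H(\alpha(s),\phi(s)).$$

Put $q=q_{t(s)}$, take expectations, and integrate over $s$. Replacing $\phi(s)$ by $\beta_{t(s)}$ in the first two terms costs $o(1)$, because $\log p$ and $\Psi$ are bounded and Lipschitz in the parameter and $\alpha$ is integrable. The first term then contributes at most $a\mathcal R_a$.

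The functions $s\mapsto\mathsf E_{\mathsf Q}\Psi(\beta_{t(s)},X_{t(s)+1})$ are uniformly bounded. By tracking, their indefinite integrals converge to $\phi(s)-\phi(s_0)$, so they converge weak-$*$ to $\dot\phi$. The contribution of the last two terms therefore tends to $-S(\phi)$. Finally, $\Delta_a(s)^2\le2\mathsf E_{\mathsf Q}R(q_{t(s)}\|p^s)$ by Pinsker's inequality. *Q.E.D.*

**Lemma 4.3.** *Suppose the laws $\mathsf Q$ track a visible tilted path $\phi$, that $\int\Delta_a\,ds\to0$, and that $\lambda\to\lambda^*\in[0,\infty]$. Then the sum (4.1), taken over the window, satisfies $\lambda^{-1}\mathsf E_{\mathsf Q}\ell\to-K_\phi(\lambda^*)$.*

*Proof.* Write $u(s)$ and $z(s)$ for $u$ and $z_{\lambda^*}$ evaluated at $(\alpha(s),\phi(s))$. Expand (4.1) using $\gamma_t=\Pi\beta_t-\varepsilon Z_t$. The second-order terms sum to $O(\varepsilon^2/a)=o(\lambda)$. Since $Z_t$ is bounded and known at date $t$, the hypotheses give

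$$\lambda^{-1}\mathsf E_{\mathsf Q}\ell=-\int\langle u(s),\mathsf E_{\mathsf Q}Z_{t(s)}\rangle\,ds+o(1). \tag{4.2}$$

Fix an integer $J$. Let $k=J$ if $\lambda^*<\infty$, and $k=\lceil J\lambda\rceil$ otherwise. In both cases $ak\to0$. Translation is continuous in $L^1$, so in (4.2) we may replace $Z_{t(s)}$ by

$$\overline Z(s)=\frac1k\sum_{j=0}^{k-1}Z_{t(s)+j},$$

omitting dates outside the window. Continuity of translation, applied to $s\mapsto p^s$, also shows that

$$e_a(s)=\frac1k\sum_{j=0}^{k-1}\mathsf E_{\mathsf Q}\|q_{t(s)+j}-p^s\|_1$$

tends to zero in $L^1$. Every subsequence thus has a further subsequence along which $e_a(s)\to0$ for a.e. $s$ and every $J$. By dominated convergence, it suffices to prove along this subsequence that

$$\lim_{J\to\infty}\limsup_{a\to0}|\mathsf E_{\mathsf Q}\overline Z(s)-z(s)|=0 \tag{4.3}$$

for a.e. $s$ with $\alpha(s)\ne0$.

Fix such an $s$, and write $G=G(\phi(s))$. At each date $t$ of the block, rule (3.2) forms the vector $Z_t+\lambda^{-1}\Pi\Psi(\beta_t,X_{t+1})$. Outside an event of vanishing probability, the rule keeps this vector if its $G$-norm is below $1-o(1)$, and resets it to zero if its $G$-norm is above $1+o(1)$. When $k=J$, the joint law of the past and the next $J$ observations is within total variation distance $Je_a(s)$ of a law under which those observations are independent of the past and i.i.d. with density $p^s$.

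*Case 1. $\lambda^*=0$.* The model survives date $t+1$ only if $|\Pi\Psi(\beta_t,X_{t+1})|\le C\lambda$. By Assumption 3.2(2), this has vanishing probability. Hence $\limsup|\mathsf E_{\mathsf Q}\overline Z(s)|\le C/J$.

*Case 2. $0<\lambda^*<\infty$.* Pass to any subsequence along which $Z_{t(s)}$ converges in law. Consider the chain that starts from this limit law, adds independent steps $\Pi\Psi(\phi(s),X)/\lambda^*$ with $X\sim p^s$, and resets to zero when its $G$-norm exceeds one. By Assumption 3.2(2), ties have probability zero. The block of $J$ values of $Z$ therefore converges in law to the first $J$ values of this chain. The time of the first reset has a geometrically bounded tail, uniformly in the starting point. By the renewal-reward theorem, the expected time average tends to $z(s)$ as $J\to\infty$, again uniformly in the starting point.

*Case 3. $\lambda^*=\infty$.* Put $w=\Pi\dot\phi(s)$, which is nonzero by visibility. We claim that

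$$\max_{j\le k}\big|\varepsilon^{-1}\Pi(\beta_{t(s)+j}-\beta_{t(s)})-jw/\lambda\big|\to0$$

in probability. By Doob's inequality, the martingale part has $L^2$ norm $O(\sqrt k/\lambda)\to0$. The error in the conditional means has expectation at most $CJ(e_a(s)+o(1))$. This proves the claim.

Consequently, with probability tending to one, the incomplete test cycles at the two ends of the block occupy at most $C\lambda/|w|$ dates. Each complete cycle lasts $(1+o(1))\lambda/|w|_G$ dates, during which $Z$ moves linearly from $0$ to $w/|w|_G$, up to a uniform error $o(1)$. Its average over the cycle is $z(s)+o(1)$. The upper limit in (4.3) is thus at most $C/(J|w|)$.

This proves (4.3) in all three cases. *Q.E.D.*

**Theorem 4.4.** *Fix $T$, $\beta_0$, and $\gamma_0=\Pi\beta_0$, and let $A\subset C([0,T],\mathbb R^d)$ be a Borel set. Among paths starting at $\beta_0$, suppose that $S$ has a unique minimizer $\phi$ on the closure of $A$, and has the same infimum on the interior of $A$. Suppose also that $\phi$ is a visible tilted path. Then $K_\phi$ is continuous on $[0,\infty]$, and the probabilities that the interpolated estimate lies in $A$ satisfy*

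$$\log\frac{\mathsf P^\rho(A)}{\mathsf P^0(A)}=-\lambda\big(K_\phi(\lambda)+o(1)\big)\qquad\text{as }(a,\rho)\to(0,0).$$

*Proof.* The ratio equals both $\mathsf E^0[e^\ell\mid A]$ and $1/\mathsf E^\rho[e^{-\ell}\mid A]$. By Jensen's inequality,

$$\mathsf E^0[\ell\mid A]\le\log\frac{\mathsf P^\rho(A)}{\mathsf P^0(A)}\le\mathsf E^\rho[\ell\mid A]. \tag{4.4}$$

Let $\mathsf Q$ be either conditional law. Proposition 4.1 and the LDP give

$$d\mathsf Q/d\mathsf P^0\le\mathbf 1_A\,e^{(S(\phi)+o(1))/a}.$$

On the closure of $A$ with an open ball about $\phi$ removed, the infimum of $S$ exceeds $S(\phi)$. Hence $\mathsf Q$ tracks $\phi$. The chain rule for relative entropy gives $a\mathcal R_a\le S(\phi)+o(1)$. By Lemmas 4.2 and 4.3, both bounds in (4.4), divided by $\lambda$, tend to $-K_\phi(\lambda^*)$ whenever $\lambda\to\lambda^*$.

For continuity, let $\lambda_j\in(0,\infty)$ tend to $\lambda^*$. Choose $a_j$ so small that $a_j(1+\lambda_j)<1/j$ and that, with $\varepsilon=a_j\lambda_j$, the normalized log ratio is within $1/j$ of $-K_\phi(\lambda_j)$. Applying the preceding paragraph to this sequence gives $K_\phi(\lambda_j)\to K_\phi(\lambda^*)$. The stated expansion now follows from compactness of $[0,\infty]$. *Q.E.D.*

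4.2. **Escape times.** Expected escape times need a further argument, since over an exponentially long wait Proposition 4.1 gives no useful bound. The following is our main result.

**Theorem 4.5.** *Let Assumptions 3.1–3.3 hold.*

1. *For all sufficiently small $a$ and $\rho$,*
$$\big|\log\mathsf E^\rho\tau-\log\mathsf E^0\tau\big|\le C\sqrt\rho/a.$$
2. *Every dominant escape path is a tilted path, and it is visible if $m=d$. Suppose there is exactly one dominant escape path $\phi$, and that it is visible. Then $K=K_\phi$ is continuous on $[0,\infty]$, $K(0)=0$, and*
$$\log\frac{\mathsf E^\rho\tau}{\mathsf E^0\tau}=\lambda\big(K(\lambda)+o(1)\big)\qquad\text{as }(a,\rho)\to(0,0). \tag{4.5}$$
*Moreover, for each $T$, $\sup_{-T\le s<0}|\beta_{\tau+t(s)}-\phi(s)|\to0$ in $\mathsf P^\rho$-probability.*

The idea is to restart the economy after every escape, so that $1/\mathsf E\tau$ becomes the long-run probability of an escape at a given date. We show that this probability forgets the remote past quickly, in relative terms. Lemmas 4.2 and 4.3 then handle the recent past.

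Translate coordinates so that $\beta^e=0$. By stability there are a positive definite quadratic form $W$ and a closed ball $U\subset D$ about $0$ such that

$$\langle\nabla W,\overline\Psi\rangle\le-2cW\quad\text{on }U. \tag{4.6}$$

By compactness, the mean dynamics converge to $0$ uniformly from $\overline D$. The Hessian of $H$ in $\alpha$ is a covariance matrix. It is bounded everywhere and uniformly positive definite on compact sets. Thus, for $\beta\in\overline D$,

$$c|v-\overline\Psi(\beta)|^2\le L(\beta,v)\le C|v-\overline\Psi(\beta)|^2, \tag{4.7}$$

where the upper bound holds for $|v-\overline\Psi(\beta)|\le c$. Finally, Assumption 3.3(2) and compactness give, for $\beta$ near $\overline D$,

$$H(\alpha,\beta)\ge c|\alpha|-C,\qquad\text{and hence}\qquad L(\beta,v)\le C\ \text{ for }|v|\le c. \tag{4.8}$$

In particular $S^*<\infty$, and a straight segment of length $\eta$ near $\overline D$ can be traversed with action $O(\eta)$.

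**Lemma 4.6.** *A dominant escape path $\phi$ is a tilted path. It never equals $0$, and almost everywhere $H(\alpha,\phi)=0$ and $\dot\phi\ne0$.*

*Proof.* For a.e. $s$, the convex function $\mu\mapsto\mu L(\phi(s),\dot\phi(s)/\mu)$ is minimized over $\mu>0$ at $\mu=1$. Otherwise a single rational $\mu$ would do better on a bounded set of positive measure, and rescaling time on that set would lower the action.

Where $\phi\ne0$ we have $\overline\Psi(\phi)\ne0$. Then $L(\phi,0)>0$, which forces $\dot\phi\ne0$. Also $H(\cdot,\phi)$ takes negative values, so Lagrange duality gives

$$L(\phi,\dot\phi)=\inf_{\mu>0}\mu L(\phi,\dot\phi/\mu)=\max\{\langle\alpha,\dot\phi\rangle:H(\alpha,\phi)\le0\}.$$

By (4.8), the maximum is attained at a uniformly bounded $\alpha$. Since $L\ge\langle\alpha,\dot\phi\rangle-H$, this maximizer satisfies $H=0$ and $\dot\phi=\nabla_\alpha H$. By strict convexity it is unique, and it is measurable in $s$. On $\{\phi=0\}$ we have $\dot\phi=0$ a.e., and we take $\alpha=0$.

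Uniform convexity on bounded sets gives

$$L(\phi,\dot\phi)\ge c|\alpha|^2,\qquad0=H(\alpha,\phi)\ge\langle\alpha,\overline\Psi(\phi)\rangle+c|\alpha|^2.$$

The second inequality yields $|\alpha|\le C|\phi|$, and therefore $|\dot\phi|\le C|\phi|$. Since $\phi(0)\ne0$, Gronwall's inequality shows that $\phi$ never vanishes.

It remains to show that $\alpha$ is integrable. Let $V(s)=\int_{-\infty}^sL(\phi,\dot\phi)$, with $s$ sufficiently negative. Compare $\phi$ with a path that rests at $0$ and then moves straight to $\phi(s)$ in unit time. Minimality and (4.7) give $V(s)\le CW(\phi(s))$. By (4.6) and (4.7), $\frac d{ds}W(\phi)\le-cW(\phi)+CL(\phi,\dot\phi)$. Integrating, we obtain for every $T>0$

$$V(s)\le C\big(V(s)-V(s-T)\big)+Ce^{-cT}V(s).$$

For large $T$ this implies $V(s-T)\le(1-c)V(s)$. Thus $\int_{-\infty}^s|\alpha|^2$ decays exponentially as $s\to-\infty$. The Cauchy–Schwarz inequality on unit intervals gives $\alpha\in L^1$. *Q.E.D.*

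From now on, whenever (3.1) takes the estimate out of $D$, we record an escape and reset $(\beta,\gamma)$ to $(0,0)$. Formula (4.1) and Proposition 4.1 are unaffected. Let $\mathcal E_n$ be the event of an escape at date $n$. Under either law, started at the equilibrium, the elementary renewal theorem gives

$$\frac1{\mathsf E\tau}=\lim_{N\to\infty}\frac1N\sum_{n=1}^N\mathsf P(\mathcal E_n). \tag{4.9}$$

Under learning, $\beta_t$ is a Markov chain on $D$. Denote its transition operator by $\mathcal P$, and put

$$f_n(y)=\mathsf P^0_y(\mathcal E_n),\qquad\overline f_n=\sup_Df_n,\qquad\underline f_n=\inf_Df_n.$$

Since $f_{n+1}=\mathcal Pf_n$, the sequence $\overline f_n$ is nonincreasing and $\underline f_n$ is nondecreasing. By (4.9), $\overline f_n\ge1/\mathsf E^0\tau$.

When the dominant path $\phi$ is unique, let $B_n(T,\eta)$ be the part of $\mathcal E_n$ on which either another escape occurred at one of the preceding $\lceil T/a\rceil$ dates, or $\sup_{-T\le s<0}|\beta_{n+t(s)}-\phi(s)|>\eta$. The next lemma is a standard argument of Freidlin–Wentzell type [10], adapted to restarts.

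**Lemma 4.7.** *Write $n'=\lceil T'/a\rceil$.*

1. *$\limsup_{T'\to\infty}\limsup_{a\to0}a\log\overline f_{n'}\le-S^*$.*
2. *If $\phi$ is unique, then for all $T,\eta>0$,*
$$\limsup_{T'\to\infty}\limsup_{a\to0}a\log\sup_y\mathsf P^0_y\big(B_{n'}(T,\eta)\big)<-S^*.$$
3. *$a\log\mathsf E^0\tau\to S^*$.*

*Proof.* Split $\mathcal E_{n'}$ according to the date of the last restart before $n'$, if any. Each of the at most $n'$ pieces is bounded by the probability that an unrestarted chain first leaves $D$ at some step $j\le n'$. Either $j=n'$, or that chain starts at $0$. Pass to a subsequence along which $aj$ and the starting point of the largest piece converge, and apply the LDP. A path starting at $0$ can be extended backward by resting there at no cost.

It follows that the inner limit in (1) is at most $-\inf S(\psi)$, taken over paths $\psi:[-T',0]\to\overline D$ with $\psi(0)\in\partial D$. For (2) the same argument gives the same bound under the additional constraint

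$$\sup_{[-T,0]}|\psi-\phi|\ge\min\{\eta,|\phi(-T)|\}>0.$$

These infima increase with $T'$, and we may suppose that they stay bounded. By the Arzelà–Ascoli theorem and lower semicontinuity, there is a path $\psi$ on $(-\infty,0]$ that satisfies the same constraints and has action at most their limit.

The action of $\psi$ on intervals of fixed length tends to zero as the intervals recede. By (4.7) and Gronwall's inequality, $\psi$ is asymptotically a solution of the mean dynamics on such intervals. Uniform attraction gives $\psi(-\infty)=0$. Hence $S(\psi)\ge S^*$, and in (2) the inequality is strict by uniqueness.

The lower bound in (3) follows from (1) and $\mathsf E^0\tau\ge1/\overline f_{n'}$. For the upper bound, fix $\eta>0$ and start anywhere in $\overline D$. Follow the mean dynamics for a fixed time, arriving within $\eta$ of $0$. Join the tail of an $\eta$-optimal escape path by a short segment, and follow that path to $\partial D$. Finish with a segment of length at most $\eta$ ending outside $\overline D$. By (4.8), the total action is at most $S^*+C\eta$. The LDP then gives a horizon $T_\eta$ such that, for small $a$,

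$$\inf_y\mathsf P^0_y(\tau\le T_\eta/a)\ge e^{-(S^*+C\eta)/a}.$$

The Markov property yields $\mathsf E^0\tau\le(T_\eta/a)e^{(S^*+C\eta)/a}$. *Q.E.D.*

The next lemma compares different starting points at every scale, from ordinary fluctuations to large deviations.

**Lemma 4.8.** *There are constants $c,C,C_0$ such that the following holds for small $a$. If $1\le h\le c/a$ and $k\ge Ca^{-1}\log(1/(ah))$, then for every bounded measurable $f\ge0$,*

$$\sup_D\mathcal P^kf\le e^{C_0h}\inf_D\mathcal P^kf+e^{-h}\sup_Df. \tag{4.10}$$

*Proof.* Let $\sqrt a\le r\le r_0$, where $r_0$ is a small constant.

*Step 1. Return to the equilibrium.* We show that, with $t_r=\lceil Ca^{-1}\log(1/r)\rceil$,

$$\sup_{y\in D}\mathsf P^0_y(|\beta_{t_r}|>r)\le Ce^{-cr^2/a}. \tag{4.11}$$

Choose $T_0$ so that the mean dynamics from $\overline D$ are in $\frac12U$ at time $T_0$. Suppose $\beta_{\lceil T_0/a\rceil}\notin U$. Then the part of the path since the last restart, or the whole path if there was none, has departed from the mean dynamics by a fixed amount. By the LDP and a union bound over restart dates, this has probability at most $e^{-c/a}$, uniformly in $y$. By the Markov property, the same bound holds at every later date.

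For $y\in U$ no restart can occur in one step. Hoeffding's lemma and (4.6) give, for a small $\theta_0>0$ and all $\theta\in[0,\theta_0]$,

$$\log\mathsf E^0_ye^{\theta W(\beta_1)/a}\le\frac{\theta W(y)}a-2c\theta W(y)+C\theta^2W(y)+C\theta a\le(1-ca)\frac{\theta W(y)}a+C\theta a.$$

Iterating with $\theta=\theta_0(1-ca)^i$, we get

$$\mathsf E^0_y\big[e^{\theta_0W(\beta_j)/a};\ \beta_0,\dots,\beta_{j-1}\in U\big]\le\exp\big(C(1-ca)^j/a+C\big).$$

Apply this from date $\lceil T_0/a\rceil$ to date $t_r$, and use Markov's inequality. The probability of being outside $U$ at some intervening date is at most $t_re^{-c/a}$. This proves (4.11).

*Step 2. A lower bound for the increments.* Group the observations into blocks $\mathbf x=(x_1,\dots,x_d)$. From a point $y$ near $0$, a block moves the estimate to $y+aF_y(\mathbf x)$. Both $F_y(\mathbf x)$ and the log density of $\mathbf x$ are bounded and Lipschitz in $y$, uniformly in $a$. Let $\mu_y$ be the law of $F_y(\mathbf x)$.

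As $(a,y)\to0$, $F_y$ converges in $C^1$ to $\sum_j\Psi(0,x_j)$. The partial derivatives of $\Psi(0,\cdot)$ at interior points span $\mathbb R^d$, since otherwise its range would lie in a hyperplane. We can therefore choose interior points $x_1,\dots,x_d$, and one coordinate of each, so that the Jacobian of the sum in these $d$ coordinates is invertible. Apply the inverse function theorem, uniformly for small $(a,y)$ and for nearby values of the other coordinates. A change of variables and Fubini's theorem give a fixed ball $B(v_0,2r_1)$ such that

$$\mu_y\ge c\,\mathrm{Leb}\quad\text{on }B(v_0,2r_1) \tag{4.12}$$

for all small $a$ and all $y$ in a fixed ball $U'\subset U$ about $0$.

*Step 3. Coupling.* Let $|y|,|y'|\le r$. We construct chains $\xi$ and $\zeta$, starting at $y$ and $y'$, for $n_1=\lfloor T_1/a\rfloor$ blocks. The constants $T_1$ and $r_0$ are chosen so small that bounded increments keep both chains in $U'$. Let $\chi$ be the uniform law on $B(v_0,r_1)$, and let $\Theta$ be a large constant, chosen below.

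In each block, draw $\mathbf x$ from its law at $\xi$, and move $\xi$ by $aF_\xi(\mathbf x)$. Given $\mathbf x$, declare a *success* with probability

$$\Theta r\,\frac{d\chi}{d\mu_\xi}\big(F_\xi(\mathbf x)\big).$$

By (4.12) this is at most $C\Theta r$, which is below $\frac12$ if $r_0$ is small. Given the past, success has probability exactly $\Theta r$, and conditionally on success $F_\xi(\mathbf x)$ has law $\chi$. After a failure, move $\zeta$ by $aF_\zeta(\mathbf x)$. After a success, move it by $a(F_\xi(\mathbf x)+v)$, where $v$ is $(\xi-\zeta)/a$, shortened if necessary to length $r_1$.

A failure multiplies $|\xi-\zeta|$ by at most $1+Ca$. A success either reduces this distance by $ar_1$ or merges the chains, which then stay together. So the distance, and also the sum of its increases, are bounded by $C_1r$, where $C_1$ does not depend on $\Theta$. The chains must therefore have merged if there are more than $2C_1r/(ar_1)$ successes. The number of successes is binomial with mean $n_1\Theta r$. For large $\Theta$, Chernoff's bound shows that the chains fail to merge with probability at most $e^{-r/a}\le e^{-r^2/a}$. Fix such a $\Theta$.

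Given the joint past, let $\nu$ be the law of the increment of $\zeta$, divided by $a$. Failures contribute to $\nu$ a measure between $(1-Cr)\mu_\zeta$ and $(1+Cr)\mu_\zeta$, since the log densities of $\mathbf x$ at $\xi$ and $\zeta$ differ by $O(r)$. Successes contribute at most $Cr\mu_\zeta$, by (4.12). Hence $g=d\nu/d\mu_\zeta$ satisfies $|g-1|\le Cr\le\frac12$, and

$$\int g\,d\nu=1+\int(g-1)^2\,d\mu_\zeta\le1+Cr^2.$$

Let $\Gamma$ be the product of these densities, evaluated at the realized increments. Weighting by $1/\Gamma$ gives $\zeta$ the law of the learning chain. Also $\mathsf E\Gamma\le e^{Cr^2/a}$, so $\Gamma\le e^{(C+1)r^2/a}$ outside an event of probability $e^{-r^2/a}$. Combining the two exceptional events, we obtain

$$\mathcal P^{dn_1}f(y)\le e^{Cr^2/a}\,\mathcal P^{dn_1}f(y')+2e^{-r^2/a}\sup f. \tag{4.13}$$

*Step 4. Conclusion.* Put $r^2=C_2ah$, with $C_2$ so large that the right side of (4.11), plus $2e^{-r^2/a}$, is at most $e^{-h}$ for all $h\ge1$. Let $\tilde f=\mathcal P^{dn_1}f$. By (4.11), everywhere on $D$,

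$$\tfrac12\inf_{|y|\le r}\tilde f(y)\le\mathcal P^{t_r}\tilde f\le\sup_{|y|\le r}\tilde f(y)+Ce^{-cr^2/a}\sup f.$$

Together with (4.13), this proves (4.10) for $k=t_r+dn_1$. For larger $k$, apply the result to $\mathcal P^jf$, whose supremum is at most $\sup f$. *Q.E.D.*

We can now bound the effect of testing in the remote past. Note that $\mathsf E^\rho f_n(\beta_{N-n})$ is the probability of $\mathcal E_N$ when the agent validates until date $N-n$ and learns recursively thereafter.

**Lemma 4.9.** *For every small $\delta>0$ there is $T_\delta$ such that, for small $a$ and all $N\ge n\ge T_\delta/a$,*

$$\underline f_n\ge e^{-(S^*+\delta)/a} \tag{4.14}$$

*and*

$$\Big|\log\frac{\mathsf E^\rho f_n(\beta_{N-n})}{\mathsf P^0(\mathcal E_N)}\Big|\le C\lambda\sqrt{\delta\log(1/\delta)}. \tag{4.15}$$

*The constant $C$ does not depend on $\delta$, $n$, or $N$.*

*Proof.* Let $\omega_n=\log(\overline f_n/\underline f_n)$, which is nonincreasing in $n$.

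*Step 1. An initial bound.* Fix a small $\eta>0$. By Lemma 4.7, for large $T'$ and small $a$ we have $\overline f_{n'}\le e^{-(S^*-\eta)/a}$, while $\overline f_j\ge e^{-(S^*+\eta)/a}$ for all $j$. Apply (4.10) to $f_{n'}$ with $h=3\eta/a$, so that $k$ may be taken of order $1/a$. The last term of (4.10) is at most $\frac12\overline f_{n'+k}$. Thus $\omega_{n'+k}\le3C_0\eta/a+\log2$. Taking $\eta$ to be a small multiple of $\delta$ proves (4.14), and shows that $\omega_n\le\delta/a$ for $n\ge T_\delta/a$.

*Step 2. Geometric decay.* We claim that there is $\kappa<1$ such that, whenever $0<\omega\le\delta/a$,

$$\omega_n\le\omega\quad\Longrightarrow\quad\omega_{n+k}\le\kappa\omega\quad\text{for }k=\lceil Ca^{-1}\log(1/(a\omega))\rceil. \tag{4.16}$$

If $\omega\ge C_0+1$, use (4.10) with $h=\omega/(C_0+1)$, and divide by $\underline f_{n+k}\ge\underline f_n$. This gives

$$e^{\omega_{n+k}}\le e^{C_0h}+e^{\omega-h}=2e^{\omega-h},$$

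so $\omega_{n+k}\le\omega-h/4$.

If $\omega<C_0+1$, apply (4.10) with $h=1$ to $f_n-\underline f_n$. It shows that within $Ca^{-1}\log(1/a)$ steps the difference $\overline f-\underline f$ shrinks by the factor $1-e^{-C_0}(1-e^{-1})$. The quantity $e^{\omega_n}-1=(\overline f_n-\underline f_n)/\underline f_n$ shrinks at least as much, and initially it is at most $C\omega$. A fixed number of repetitions brings it below $\omega/2$. This proves (4.16).

*Step 3. Changing the regime for $k$ periods.* Suppose $1\le g\le e^\omega$ on $D$. We claim that, from any state with $I(\beta_0,\gamma_0)\le\rho$,

$$\big|\log\mathsf E^\rho g(\beta_k)-\log\mathsf E^0g(\beta_k)\big|\le C\varepsilon\sqrt{k\omega}. \tag{4.17}$$

The left side is at most $\omega$, which suffices if $\omega\le k\varepsilon^2$. Otherwise put $\theta=\sqrt{\omega/(k\varepsilon^2)}>1$. The terms of (4.1) are $O(\varepsilon)$ and have nonpositive conditional means under $\mathsf P^0$. Hoeffding's lemma gives $\mathsf E^0e^{\theta\ell}\le e^{C\theta^2k\varepsilon^2}$. By Hölder's inequality,

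$$\mathsf E^\rho g\le e^{C\theta k\varepsilon^2}\big(\mathsf E^0g^{\theta/(\theta-1)}\big)^{(\theta-1)/\theta}\le e^{C\theta k\varepsilon^2+\omega/\theta}\,\mathsf E^0g.$$

The same argument applies with the two laws interchanged. This proves (4.17).

*Step 4. Summation.* Starting from $n_0=n$, use (4.16) to choose horizons $n_j$ with

$$\omega_{n_j}\le\kappa^j\delta/a,\qquad0<n_{j+1}-n_j\le Ca^{-1}\log\big(1/(\kappa^j\delta)\big).$$

Stop on reaching $N$, shortening the last step if necessary. Condition on the state at date $N-n_{j+1}$, and apply (4.17) to $f_{n_j}/\underline f_{n_j}$. This yields

$$\Big|\log\frac{\mathsf E^\rho f_{n_j}(\beta_{N-n_j})}{\mathsf E^\rho f_{n_{j+1}}(\beta_{N-n_{j+1}})}\Big|\le C\lambda\sqrt{\kappa^j\delta\log\big(1/(\kappa^j\delta)\big)}.$$

Since $f_N(0)=\mathsf P^0(\mathcal E_N)$, summing over $j$ proves (4.15). *Q.E.D.*

*Proof of Theorem 4.5.* Fix a small $\delta$ and $T\ge T_\delta$, and put $n=\lceil T/a\rceil$. For $N\ge a^{-2}$, let $\widehat{\mathsf P}$ be the law under which the agent validates until date $N-n$ and learns thereafter. Lemma 4.9 compares $\widehat{\mathsf P}(\mathcal E_N)$ with $\mathsf P^0(\mathcal E_N)$. Proposition 4.1, applied from date $N-n$, gives

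$$|\log\mathsf P^\rho(\mathcal E_N)-\log\widehat{\mathsf P}(\mathcal E_N)|\le C(T+1)\lambda.$$

Both bounds are uniform in $N$. Part (1) follows from (4.9).

The first assertion of part (2) is contained in Lemma 4.6. For the rest, take any sequence $(a,\rho)\to0$ with $\lambda\to\lambda^*\in[0,\infty]$, and any dates $N\ge a^{-2}$. Let $\mathsf Q$ be either $\widehat{\mathsf P}(\cdot\mid\mathcal E_N)$ or $\mathsf P^\rho(\cdot\mid\mathcal E_N)$.

Let $T'\ge T$ and $n'=\lceil T'/a\rceil$. Condition on the history at date $N-n'$. Under $\mathsf Q$, the last $n'$ observations then have a density with respect to their law under learning, and this density is at most

$$e^{Cn'\varepsilon}\,\mathbf 1_{\mathcal E_N}/\underline f_{n'}. \tag{4.18}$$

Here $n'\varepsilon=o(1/a)$. Given $T''$ and $\eta$, take $T'$ large. Lemma 4.7(2), together with (4.14) at a sufficiently small tolerance, shows that

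$$\mathsf Q\big(B_N(T'',\eta)\big)\to0. \tag{4.19}$$

Thus, once date $N$ is relabeled as date $0$, the laws $\mathsf Q$ track $\phi$ on every bounded interval ending at $0$.

Next let $\delta'>0$ be small and $T'\ge\max\{T,T_{\delta'}\}$. On the window for $[-T',0)$, the chain rule, (4.18), and (4.14) give $a\mathcal R_a\le S^*+\delta'+o(1)$. By Lemma 4.2,

$$\limsup\int_{-T}^0\Delta_a^2\,ds\le2\delta'+2\int_{-\infty}^{-T'}L(\phi,\dot\phi)\,ds.$$

The left side does not depend on $T'$ or $\delta'$, so it is zero. Lemma 4.3 therefore applies on $[-T,0)$ to both choices of $\mathsf Q$. The log likelihood ratio of $\mathsf P^\rho$ to $\widehat{\mathsf P}$ is exactly the sum (4.1) over this window. The two Jensen inequalities in (4.4) now give

$$\frac1\lambda\log\frac{\mathsf P^\rho(\mathcal E_N)}{\widehat{\mathsf P}(\mathcal E_N)}\to-\int_{-T}^0\langle u,z_{\lambda^*}\rangle\,ds.$$

Combining this with (4.15), we obtain

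$$\limsup\Big|\frac1\lambda\log\frac{\mathsf P^\rho(\mathcal E_N)}{\mathsf P^0(\mathcal E_N)}+K(\lambda^*)\Big|\le C\sqrt{\delta\log(1/\delta)}+C\int_{-\infty}^{-T}|\alpha|\,ds.$$

Let $T\to\infty$ and then $\delta\to0$. The dates $N\ge a^{-2}$ were arbitrary, so the convergence is uniform over them. By (4.9),

$$\lambda^{-1}\log(\mathsf E^\rho\tau/\mathsf E^0\tau)\to K(\lambda^*).$$

Continuity of $K$ and the expansion (4.5) follow by the diagonal argument used in Theorem 4.4. The identity $K(0)=0$ holds because $z_0=0$.

Finally, (4.19) is also uniform over $N\ge a^{-2}$. The spells between restarts are i.i.d., so the renewal-reward theorem gives

$$\mathsf P^\rho\big(B_\tau(T'',\eta)\big)=\lim_{M\to\infty}\frac{\sum_{a^{-2}\le N\le M}\mathsf P^\rho(B_N(T'',\eta))}{\sum_{a^{-2}\le N\le M}\mathsf P^\rho(\mathcal E_N)},$$

where date $0$ counts as a restart. This tends to zero, which proves the statement about the escape route. *Q.E.D.*

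## 5. Discussion and Extensions

5.1. **The escape exponent.** Cho and Kasa send $a$ to zero before $\rho$. In that order of limits, Theorem 4.5 supplies the first correction to the escape exponent.

**Corollary 5.1.** *Under the hypotheses of (4.5),*

$$\limsup_{a\to0}\big|a\log\mathsf E^\rho\tau-S^*-\sqrt{2\rho}\,K(\infty)\big|=o(\sqrt\rho)\qquad\text{as }\rho\to0,$$

*where*

$$K(\infty)=\frac12\int_{\{\alpha\ne0\}}\frac{\langle u(\alpha,\phi),\Pi\dot\phi\rangle}{|\Pi\dot\phi|_{G(\phi)}}\,ds.$$

*Proof.* Suppose the claim fails along $\rho_j\to0$. Choose $a_j$ witnessing the failure, and so small that $a_j=o(\sqrt{\rho_j})$ and $a_j\log\mathsf E^0\tau-S^*=o(\sqrt{\rho_j})$. Lemma 4.7(3) permits this choice. The resulting sequence contradicts (4.5). *Q.E.D.*

The statistic $I$ enters $K$ only through $G$. Tests with the same local quadratic form, such as relative entropy and Wald tests in a regular family, therefore have the same leading effect.

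5.2. **Does testing stabilize beliefs?** The answer depends on the direction of the feedback from beliefs to data.

**Corollary 5.2.** *Under the hypotheses of (4.5), let $d=m=1$, let $\mathbf X$ be an interval, and let $\Psi(\beta,x)$ be strictly increasing in $x$. If $\partial_\gamma\log p_\gamma(x)$ is strictly increasing in $x$ for all $\gamma\in\overline D$, then $K(\infty)>0$. If it is strictly decreasing in $x$ for all such $\gamma$, then $K(\infty)<0$.*

*Proof.* The derivative $\partial_\alpha u$ is the covariance of $\Psi$ and the score under $p^{\alpha,\beta}$. Hence $u$ has the sign of $\alpha$ in the first case and the opposite sign in the second. By Lemma 4.6, $\alpha\dot\phi=L(\phi,\dot\phi)>0$ a.e. on $\{\alpha\ne0\}$. This set has positive measure, because the mean dynamics do not lead away from $\beta^e$. The formula for $K(\infty)$ gives the result. *Q.E.D.*

With positive feedback, an escape is helped along by the agent's own revisions, and delaying them makes escapes rarer. With negative feedback, revisions restore the equilibrium, and delaying them makes escapes more frequent.

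5.3. **The example again.** In Section 2 we have $\Psi(\beta,x)=x$, $G=1$, and $\overline\Psi=-\Lambda'$. Assumptions 3.1–3.3 hold once the dependence of $p_\gamma$ on $\gamma$ is smoothly truncated outside a neighborhood of $[-b',b]$.

Here $H(\alpha,\beta)=\Lambda(\alpha-\beta)-\Lambda(\beta)$, which vanishes at $\alpha=2\beta$. Thus $L(\beta,v)\ge2\beta v$, with equality exactly when $v=\Lambda'(\beta)$. Every escape path therefore has action at least $\phi(0)^2$. It follows that $S^*=b^2$, and that the unique dominant path solves $\dot\phi=\Lambda'(\phi)$ with $\phi(0)=b$.

Along this path the tilted density is proportional to $e^{\phi x}$, and the score is $-x-\Lambda'(\phi)$. Hence $u=-2\dot\phi$, and

$$K(\lambda)=-2\int_0^bz_\lambda(2\beta,\beta)\,d\beta.$$

Since $z_\infty=\frac12$, we have $K(\infty)=-b$, which proves (2.2).

For $0<\lambda<\infty$, let $\mathsf E_*$ refer to a walk with uniform steps on $[-1,1]$. This walk and the event $\{\sigma>n\}$ are symmetric. So for $\beta>0$ and $n\ge1$, the tilted walk satisfies

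$$\mathsf E[Y_n;\sigma>n]=e^{-n\Lambda(\beta)}\,\mathsf E_*[Y_n\sinh(\beta Y_n);\sigma>n]>0.$$

Thus $K<0$ on $(0,\infty]$. By continuity, $K$ is bounded away from zero on $[\lambda_0,\infty]$ for each $\lambda_0>0$. Now (4.5) proves (2.1). In particular, neither the order of the bound in Theorem 4.5(1) nor the condition $\rho=o(a^2)$ can be improved in general.

## 6. Concluding Remarks

Under the conditions of Theorem 4.5(2), recursive learning predicts the route and the exponent of escapes whenever the threshold vanishes. It predicts their expected timing when $\rho=o(a^2)$, and it can fail to do so at any larger order. Formula (3.3) measures the discrepancy in terms of the escape path of the learning model and a stopped random walk.

Three restrictions remain. First, the data are bounded and conditionally independent, so Gaussian shocks and lagged regressors are not covered. Second, an escape is an exit of the estimate. The reference model stays within $O(\sqrt\rho)$ of the estimated coefficients, but dating escapes by its exit could add a boundary term to (4.5). Third, we have not treated tests with a positive benchmark $\rho_k$ frozen at the last revision, as allowed in [4]. Acceptance by such a test need not keep the reference model near the estimate, so that case calls for a different argument.

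## References

[1] M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack Inequality and Heat Kernel Estimates on Manifolds with Curvature Unbounded Below. *Bulletin des Sciences Mathématiques*, 130:223–233, 2006.

[2] R. Atar, K. Chowdhary, and P. Dupuis. Robust Bounds on Risk-Sensitive Functionals via Rényi Divergence. *SIAM/ASA Journal on Uncertainty Quantification*, 3:18–33, 2015.

[3] M. Baudel, A. Guyader, and T. Lelièvre. On the Hill Relation and the Mean Reaction Time for Metastable Processes. arXiv:2008.09790, 2020.

[4] I.-K. Cho and K. Kasa. Learning and Model Validation. Working paper, September 17, 2005.

[5] I.-K. Cho and K. Kasa. Learning and Model Validation. *Review of Economic Studies*, 82:45–82, 2015.

[6] I.-K. Cho, N. Williams, and T. J. Sargent. Escaping Nash Inflation. *Review of Economic Studies*, 69:1–40, 2002.

[7] I. Csiszár. Sanov Property, Generalized I-Projection and a Conditional Limit Theorem. *Annals of Probability*, 12:768–793, 1984.

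[8] P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[9] P. Dupuis, M. A. Katsoulakis, Y. Pantazis, and L. Rey-Bellet. Sensitivity Analysis for Rare Events Based on Rényi Divergence. arXiv:1805.06917, 2018.

[10] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.

[11] H. Hult, A. Lindhe, P. Nyquist, and G.-J. Wu. A Weak Convergence Approach to Large Deviations for Stochastic Approximations. arXiv:2502.02529, 2025.

[12] H. J. Kushner. Robustness and Approximation of Escape Times and Large Deviations Estimates for Systems with Small Noise Effects. *SIAM Journal on Applied Mathematics*, 44:160–182, 1984.

[13] T. J. Sargent. *The Conquest of American Inflation*. Princeton University Press, 1999.

[14] I. B. Schwartz, L. Billings, T. W. Carr, and M. I. Dykman. Noise Induced Switching and Extinction in Systems with Delay. arXiv:1207.7278, 2012.

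[15] V. N. Smelyanskiy, M. I. Dykman, H. Rabitz, and B. E. Vugmeister. Fluctuations, Escape, and Nucleation in Driven Systems: Logarithmic Susceptibility. *Physical Review Letters*, 79:3113–3116, 1997.

[16] N. Williams. Escape Dynamics in Learning Models. *Review of Economic Studies*, 86:882–912, 2019.
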